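# THE PRICE OF CROSS-STAGE TRAINING IN TWO-STAGE CLASSIFICATION IS $e$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage classifier pairs a candidate generator with a target classifier. Distillation, adaptive negative sampling and joint training all fit this pair by letting each stage respond to signals from the other. We determine how close any such method can come to the best pair, for arbitrary model classes and data. Suppose that some pair has end-to-end error $\eta$ and that its generator misses the label with probability $\xi$. For large candidate budgets $\kappa$, the minimax error of cross-stage training is the root $R\ge\eta$ of $R\ln(R/\eta)-R+\eta=\xi$, capped at one. In particular, the optimal approximation factor is $e$. Our protocol approaches this value by optimizing one stage at a time. It uses $O(\kappa)$ candidates at any fixed relative accuracy, respects the information asymmetry between the stages, and has no dependence on the number of classes. Improving on it requires a number of messages exponential in the model size. The result extends to Recall@$k$ when the cutoff is enlarged by a factor $e-1$, which is also optimal. Finally, any cross-stage method that deploys a single pair, including distillation, can have accuracy about $2/\kappa$ when a perfect pair exists. In that case an ensemble of $\Theta(\log\kappa)$ models is necessary and sufficient.

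## 1 INTRODUCTION

When classes number in the millions, a cheap candidate generator shortlists $\kappa$ of them and an expensive target classifier orders the shortlist. The two models succeed or fail together. A classifier may overrate a class at no cost if the generator never retrieves it, and a generator may retrieve a wrong class at no cost if the classifier ranks it low. The natural benchmark is therefore the best *pair* of available models.

Practical methods look for this pair by passing soft labels, negatives or gradients between the stages. Anonymous (2026) explains these methods through distribution alignment. That work bounds the end-to-end error by the Bayes error, a coverage loss, and a term in the KL error of the target classifier. The bound is informative when the classifier is close to the true class distribution. It leaves open what cross-stage training can guarantee when both models are imperfect, and which signal the stages should exchange.

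We answer both questions. We treat cross-stage training as a protocol between two trainers, each with unrestricted access to its own model class. The optimal signal rewards the generator for separating the label from the classes that the current system confuses with it. Our main contributions are:

- We give a protocol whose end-to-end error approaches an explicit function $\Psi(\eta,\xi)\le\min\{e\eta,\ \eta+\sqrt{2\eta\xi}+\xi/3\}$, simultaneously for all pairs (Theorem 4.3). It needs no assumption on teacher quality, generator capacity or bounded scores.
- We prove a matching lower bound at every $(\eta,\xi)$ (Theorem 5.1). It holds even if the trainers know the data distribution and have unlimited computing power.
- We show that cross-stage methods that deploy one generator and one classifier have no finite approximation factor (Theorem 5.3). With a third stage or a second generator, no cross-stage method has one (Proposition 5.4).

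## 2 RELATED WORK

Our question comes from the study of cascades. The upper bound draws on boosting, and the lower bounds draw on communication complexity.

### 2.1 Multi-stage Classification

Cascades have been trained by joint optimization (Gallagher et al., 2019; Qin et al., 2022; Wang et al., 2025) and by distillation (Huang et al., 2023). Hron et al. (2021) show that two common ways of training generators can be as poor as random recommendation. Chapagain (2026) shows that first-stage rules that ignore downstream value can be arbitrarily suboptimal. These results concern particular training rules. Zhang et al. (2024) bound the generalization error of tree-based two-stage systems, and Basu et al. (2024) bound the excess risk of a jointly minimized retriever and predictor. Those analyses do not address how to find a good pair. To our knowledge, no distribution-free guarantee against the best generator–classifier pair was known for methods that optimize one stage at a time.

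### 2.2 Boosting and Collaborative Prediction

Our outer loop updates a predictor until no test distinguishes its labels from the true ones. This idea comes from boosting (Freund & Schapire, 1997; Kalai & Kanade, 2009), multicalibration (Hébert-Johnson et al., 2018) and outcome indistinguishability (Dwork et al., 2021). The closest results are those of Collina et al. (2025) and Kearns et al. (2025). There, parties exchange predictions and compete with sums of their models, or with classes satisfying a weak-learning condition. A cascade is not a sum of its stages, and two stages that are each independent of the label can jointly reach accuracy close to $1-1/e$. Our new ingredient is a pair of tests that controls this effect sharply. We also use the auxiliary variable of slice sampling (Neal, 2003) and the mixing step of Herbster & Warmuth (1998).

### 2.3 Communication Lower Bounds

Nisan & Segal (2006) use communication complexity to rule out all oracle-based allocation methods at once. Kane et al. (2019) derive learning lower bounds from set disjointness when the examples are divided between two parties. We use the same tool, but our parties share the data and divide the model.

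## 3 PRELIMINARIES

### 3.1 Problem Setup and Notation

Let $\mathcal I$ be a set of $N$ classes. An input $c=(u,\mathbf z)$ and its label $y$ are drawn from an arbitrary distribution $\mathcal D$. A generator $h\in\mathcal H$ sees only $u$ and outputs a set $S_h(u)$ of $\kappa\ge2$ classes. A target classifier $f\in\mathcal F$ sees all of $c$, and its scores induce a strict order $\pi_f(c)$ on $\mathcal I$. We assume only that $|\mathcal H|,|\mathcal F|\le2^d$ for an integer $d\ge1$, as for models with $d$ bits of parameters.

For a cutoff $1\le k\le\kappa$, the pair $(h,f)$ *fails* if $y$ is not among the $k$ highest classes of $S_h(u)$ under $\pi_f(c)$. Its end-to-end error and its miss rate are

$$\eta(h,f)=\Pr[(h,f)\text{ fails}],\qquad \xi(h)=\Pr[y\notin S_h(u)]\le\eta(h,f).$$

Thus $1-\eta$ is Recall@$k$, and $k=1$ gives the top-1 error. For any predictor that returns a set of classes, $\mathcal R$ is the probability that the set omits $y$. Hats denote averages over $n$ independent training examples.

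### 3.2 Cross-Stage Protocols

One trainer knows $\mathcal H$, the other knows $\mathcal F$, and both see the training data. They write *messages* on a shared board. A message is either a bit or a model from the writer's class, which anyone can then evaluate. The board and shared random coins determine who writes next, when training stops, and which predictor is deployed. Local computation is unrestricted.

Independent training and one round of distillation each take two messages. Adaptive negative sampling, alternating minimization and joint gradient training take two messages per step, since each trainer can post its current model. With $2^d+1$ messages one trainer can post its entire class, and the other can pick the best pair (naming its generator takes $d$ more bits).

### 3.3 The Error Function

For $0\le\xi\le\eta$, define

$$\Psi(\eta,\xi)=\inf_{0<\gamma\le1}\frac{(e^\gamma-1)\,\eta+\xi}{\gamma}.\tag{1}$$

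It has the following description (proof in Appendix B).

**Lemma 3.1 (Properties of $\Psi$).** *For $\eta>0$, $\Psi(\eta,\xi)$ is the unique $R\in[\eta,e\eta]$ with $R\ln(R/\eta)-R+\eta=\xi$. Moreover $\Psi(\eta,\eta)=e\eta$, and*

$$\eta+\sqrt{2\eta\xi}\ \le\ \Psi(\eta,\xi)\ \le\ \eta+\sqrt{2\eta\xi}+\xi/3 .$$

For example, at $\eta=0.2$ the miss rates $0$, $0.01$, $0.05$ and $0.2$ give $\Psi\approx0.20$, $0.27$, $0.36$ and $0.54$.

## 4 AN OPTIMAL CROSS-STAGE PROTOCOL

The protocol builds a candidate pool $U(u)$ and a distribution $p(\cdot|c)$ on it. It returns the $k'$ most probable classes, where

$$k'=1+\lceil(e-1)(k-1)\rceil .$$

For top-1 prediction $k'=1$. Ties are broken by index, and a pool with fewer than $k'$ classes is returned whole.

### 4.1 The Training Signal

Fix $\gamma\in(0,1]$ and put $\lambda=e^\gamma$. The ratio in Eq. (1) is the expectation of

$$w_\gamma(S,\pi,y)=\frac{(\lambda-1)\mathbf 1\{(S,\pi)\text{ fails on }y\}+\mathbf 1\{y\notin S\}}{\gamma}.$$

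This cost couples the stages. We bound it from below by terms that each involve at most one stage.

Let $p$ be a positive distribution on a pool $U$, and let $y\in U$. Draw $x$ uniformly from $(0,p(y)]$ and form the *confusion set* $C=\{j\in U:p(j)\ge x\}$. Write $m=|C|$, and write $\mathbb E_{C|y}$ for the average over this draw. Let $i$ be the position of $y$ in $C$ under $\pi$, counted from the bottom. Define

$$a_C(S,y)=\mathbf 1\{y\in S\}\min\Big\{\lambda,\frac m{|S\cap C|}\Big\},\qquad b_C(\pi,y)=\min\Big\{\lambda,\frac m{\min\{m,\,i+k-1\}}\Big\},$$

with $a_C=0$ when $y\notin S$. Let $\bar a_C$ and $\bar b_C$ be their means over $y\in C$. The *credits* of the two stages are

$$A_p(S,y)=\tfrac1\gamma\,\mathbb E_{C|y}\big[\mathbf 1\{m>k'\}(a_C-\bar a_C)\big],\qquad B_p(\pi,y)=\tfrac1\gamma\,\mathbb E_{C|y}\big[\mathbf 1\{m>k'\}(\bar b_C-b_C)\big].$$

Let $\ell_p(y)$ indicate that $y$ is not among the $k'$ most probable classes of $p$. Put $V(p)=\mathbb E_{y\sim p}\ell_p(y)$ and $v_p(y)=\mathbb E_{C|y}(1-k'/m)_+$. The next inequality is the core of the analysis (proof in Appendix B).

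**Lemma 4.1 (Credit inequality).** *For all $p$, $S$, $\pi$ and $y\in U$,*

$$v_p(y)\le w_\gamma(S,\pi,y)+A_p(S,y)+B_p(\pi,y).\tag{2}$$

*Under $y\sim p$, both credits have mean zero and $v_p$ has mean $V(p)$.*

Hence, if some pair is much better than the current system believes itself to be, one of the stages can earn positive credit alone. Positive credit identifies a direction in which $p$ can be improved.

### 4.2 The Protocol

The parameters are an integer $r\ge1$ and $\delta,\varepsilon\in(0,1/2]$.

**Building the pool.** Start from $U_0=\emptyset$. For $i=1,\dots,r$, choose $h$ to minimize $\widehat\Pr[y\notin U_{i-1}(u)\cup S_h(u)]$. Call the minimum $x_i$ and set $U_i=U_{i-1}\cup S_h$. Take $U=U_i$ for the first $i<r$ with $x_{i+1}\ge x_i/e$, or $U=U_r$ if there is none. Labels lost at this step can be charged to any pair (proof in Appendix B).

**Lemma 4.2 (Pool coverage).** *For every pair $(h,f)$ and every $\gamma\in(0,1]$, with $w_\gamma$ evaluated at that pair,*

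$$\widehat\Pr[y\notin U]\le\widehat{\mathbb E}\big[w_\gamma\mathbf 1\{y\notin U\}\big]+e^{1-r}\hat\xi(h).$$

**Ranking the pool.** Write $\langle Z\rangle=\widehat{\mathbb E}[Z\,\mathbf 1\{y\in U\}]$. For a given $\gamma$, set

$$\Gamma=\frac{36(k'+1)}{\gamma^2},\qquad\alpha=\frac\delta{2\Gamma},\qquad\mu=\frac{\delta^2}{8\Gamma},\qquad\tau=\frac{\mu\varepsilon}2 .$$

Let $p_0(\cdot|c)$ be uniform on $U(u)$. In round $t$, with $p=p_t(\cdot|c)$:

1. One trainer posts $h_t\in\arg\max_h\langle A_p(S_h(u),y)\rangle$. The other posts $f_t\in\arg\max_f\langle B_p(\pi_f(c),y)\rangle$.
2. Let $\rho_t(c,j)$ be $\ell_p(j)$ if $\langle\ell_p(y)\rangle\ge\langle V(p)\rangle$, and $V(p)$ otherwise. Put $R_t=\langle\rho_t(c,y)\rangle$ and
$$g_t(c,j)=A_p(S_{h_t}(u),j)+B_p(\pi_{f_t}(c),j)+\rho_t(c,j)-v_p(j).$$
3. If $R_t\le\varepsilon$ or $\langle g_t(c,y)\rangle\le\delta R_t$, stop and output $p_t$. Otherwise set
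$$p_{t+1}(j|c)=(1-\tau)\,\frac{p(j)\,e^{\alpha g_t(c,j)}}{\sum_{j'}p(j')\,e^{\alpha g_t(c,j')}}+\frac\tau{|U(u)|}.$$

Run this for each $\gamma\in\{1/J,2/J,\dots,1\}$, where $J=\lceil1/\delta\rceil$, and deploy the run with the lowest training error. Decisions that depend on the data are posted as bits.

The deployed predictor is again a two-stage system. Its first stage sees only $u$ and retrieves at most $r\kappa$ classes. Its second stage replays the updates on those classes. No target classifier is evaluated outside the pool, in training or at inference.

### 4.3 End-to-End Generalization

The two lemmas yield our main guarantee (proof in Appendix B).

**Theorem 4.3 (End-to-end error of the protocol).** *Let $\beta\in(0,1)$, and run the protocol with $\delta$ and $\varepsilon$ divided by a large enough absolute constant. Each run makes at most $T$ updates, where one can take*

$$T=O\Big(\frac{k\log(r\kappa)}{\delta^4\varepsilon}\Big),\qquad\text{and for }k=1\text{ also}\qquad T=O\Big(\frac1{\delta^4}\log^2\frac{r\kappa}{\delta\varepsilon}\Big).$$

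*The protocol sends $O(r+T/\delta)$ messages and deploys at most $r+2T$ models. A sample of size $n=O\big(((r+T)d+\log(1/\beta))/(\delta^2\varepsilon)\big)$ suffices for the following to hold with probability at least $1-\beta$. For all $h\in\mathcal H$ and $f\in\mathcal F$,*

$$\mathcal R\ \le\ (1+\delta)\Big[\Psi\big(\eta(h,f),\xi(h)\big)+e^{1-r}\xi(h)\Big]+\varepsilon.\tag{3}$$

Since $\Psi(\eta,\xi)\ge\Psi(\xi,\xi)=e\xi$, the bracket is at most $(1+e^{-r})\Psi$. A pool of $\kappa\lceil\ln(1/\delta)\rceil$ classes therefore gives error $(1+O(\delta))\Psi+\varepsilon$, and the approximation factor tends to $e$. With $r=1$ the first stage is a single generator from $\mathcal H$, and the factor tends to at most $e+1$. For top-1 prediction and fixed $\delta$ and $r$, the sample size is $\tilde O(d/\varepsilon)$, as for exhaustive search over pairs.

## 5 LIMITS OF CROSS-STAGE TRAINING

Call a protocol *short* if it sends at most $c_0 2^d/d$ messages, where $c_0>0$ is an absolute constant fixed in Lemma B.2. The statements below hold for every $d\ge1$, every $\varepsilon>0$ and every sufficiently large finite input set. An *instance* specifies $\mathcal D$ and the model classes. Each bound on a protocol's performance holds with probability at least $1/4$.

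The trainers may know $\mathcal D$, and the deployed predictor may use any number of candidates. All instances have deterministic labels and no hidden information.

### 5.1 Minimax Optimality

The function $\Psi$ cannot be improved at any point where it is below one (proof in Appendix B).

**Theorem 5.1 (Matching lower bound).** *Let $0\le\xi\le\eta\le1$ with $\eta>0$, and let $N=2\kappa$. For any $k'$ and any short protocol that returns $k'$ classes, there is an instance in which some pair has*

$$\eta(h,f)\le\eta+2/\kappa+\varepsilon,\qquad\xi(h)\le\xi+\varepsilon,$$

*while the deployed predictor has*

$$\mathcal R\ge(1-k'/\kappa)\min\{1,\Psi(\eta,\xi)\}-\varepsilon .$$

For each fixed $k$, Theorems 4.3 and 5.1 thus identify the minimax error as $\min\{1,\Psi\}$ in the limit $\kappa\to\infty$. The enlargement of the cutoff is also sharp (proof in Appendix B).

**Proposition 5.2 (Optimal cutoff).** *For every $\sigma\in[1,e-1)$ there are $\rho>e$ and $\varepsilon_0>0$ with the following property. For all large $k$ there is a $\kappa$ such that every short protocol returning at most $\sigma k$ classes has $\mathcal R\ge\rho\min_{h,f}\eta(h,f)+\varepsilon_0$ on some instance. For $\sigma=1$, $\rho$ can be taken arbitrarily large.*

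### 5.2 Ensembles Are Necessary

A *$T$-model predictor* depends on the input only through the outputs of at most $T$ models from $\mathcal H\cup\mathcal F$. Such predictors are weak unless $T$ grows with $\kappa$ (proof in Appendix B).

**Theorem 5.3 (Number of deployed models).** *Let $k=k'=1$ and $N=2\kappa$. For every short protocol that deploys a $T$-model predictor, there is an instance in which some pair has zero error, while the deployed predictor has accuracy at most $2^{T-1}/\kappa+\varepsilon$.*

A single pair has $T=2$, so its accuracy can be as low as $2/\kappa+\varepsilon$. Guaranteeing accuracy above $1/2+\varepsilon$ requires $T\ge\log_2\kappa$. Conversely, when a perfect pair exists, Theorem 4.3 with $r=1$ reaches any fixed positive error with $O(\log\kappa)$ models.

### 5.3 Larger Architectures

The finite price is special to one generator followed by one classifier. Give each model of a larger system its own class and trainer (proof in Appendix B).

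**Proposition 5.4 (No finite factor for three models).** *Consider top-1 prediction with either (i) a generator, a middle ranker that keeps its top two candidates, and a final ranker, or (ii) two generators whose lists are merged and passed to one ranker. In each case, every short protocol has error at least $1/2-\varepsilon$ on some instance in which some triple of models has zero error.*

### 5.4 Implications for Cross-Stage Training

Theorem 5.3 applies to weighted distillation for every weight and divergence, and to adaptive negative sampling and joint training run for subexponentially many steps. Real-valued scores do not escape it, because each list or order in the construction can be given a fixed score vector that induces it. This is consistent with Anonymous (2026), whose conclusions compare upper bounds under conditions on the teacher and the generator.

The optimal signal also differs from alignment. Distillation asks the generator to retrieve every class that the teacher finds plausible. Here a list that contains the whole confusion set earns no credit on it. The generator gains by keeping the label and dropping its rivals. The classifier is penalized most for ranking the label near the bottom of the confusion set, where only a very selective list could rescue it.

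## 6 CONCLUSION

Cross-stage training can compete with the best generator–classifier pair, and its exact price is $\Psi$. The price vanishes when the best pair's generator never misses, grows like $\sqrt{2\eta\xi}$, and peaks at a factor $e$.

Three qualifications apply. The upper bound is a reduction that assumes each stage can maximize a sum of bounded per-example credits over its own class. The lower bounds are worst-case over model classes and do not show that a particular network family is hard. When only $\kappa$ candidates may be scored, our bounds differ by an additive $\xi$, and we leave that gap open.

## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $\kappa,\ k,\ k'$ | Candidate budget, benchmark cutoff, deployed cutoff |
| $\eta,\ \xi,\ \mathcal R$ | Error of a pair, its miss rate, deployed error |
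| $U,\ r$ | Candidate pool and the maximum number of lists in it |
| $C,\ m$ | Confusion set and its size |
| $A_p,\ B_p,\ w_\gamma$ | Generator credit, classifier credit, cost of a pair |
| $\ell_p,\ V(p),\ v_p$ | Actual loss, predicted loss, predicted loss within confusion sets |
| $\langle\cdot\rangle$ | Training average with examples outside the pool counted as zero |
| $H_j$ | Harmonic number $1+1/2+\dots+1/j$ |

## B PROOFS

### Proofs for Section 3

#### B.1 Proof of Lemma 3.1

The function

$$D(R)=R\ln(R/\eta)-R+\eta=\max_{\gamma\in\mathbb R}\,[\gamma R-(e^\gamma-1)\eta]$$

increases from $0$ to $\eta$ on $[\eta,e\eta]$. Let $R$ solve $D(R)=\xi$ there. Then $R\le((e^\gamma-1)\eta+\xi)/\gamma$ for every $\gamma>0$. Equality holds at $\gamma=\ln(R/\eta)\le1$, or in the limit $\gamma\to0$ if $\xi=0$. Hence $R=\Psi(\eta,\xi)$, and $\xi=\eta$ gives $R=e\eta$.

The lower bound follows from $D(R)\le(R-\eta)^2/(2\eta)$. For the upper bound, use $e^\gamma-1-\gamma\le\gamma^2/(2-2\gamma/3)$ for $0<\gamma<3$, and put $1/\gamma=1/3+s$. This gives $R\le\eta+\eta/(2s)+\xi s+\xi/3$. Take the infimum over $s>0$. □

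### Proofs for Section 4

#### B.2 A harmonic inequality (statement and proof)

**Lemma B.1.** *For every integer $m\ge2$ and every $\lambda\in[1,e]$,*

$$\sum_{i=1}^m\min\{\lambda,m/i\}\ \ge\ m+(m-1)\ln\lambda .$$

*Proof.* Let $\Delta(\lambda)$ be the left side minus the right side. The function $\varphi(x)=\min\{\lambda,m/x\}$ on $[0,m]$ has $\varphi(0)=\lambda$, $\varphi(m)=1$ and integral $m+m\ln\lambda$. Let $x_0=m/\lambda$, with fractional part $\theta$.

The function $\varphi(x)+(\lambda^2/m)(x-x_0)_+$ is convex, so the trapezoid rule with unit steps does not underestimate its integral. The same rule overestimates the integral of $(x-x_0)_+$ by exactly $\theta(1-\theta)/2$. The trapezoid sum for $\varphi$ equals $\sum_{i=1}^m\varphi(i)+(\lambda-1)/2$. Therefore

$$\Delta(\lambda)\ge\ln\lambda-\frac{\lambda-1}2-\frac{\lambda^2\theta(1-\theta)}{2m}.\tag{4}$$

We check every possible minimizer of $\Delta$ on $[1,e]$.

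*Endpoints.* We have $\Delta(1)=0$. For $m\ge7$, Eq. (4) gives $\Delta(e)\ge(3-e)/2-e^2/56>0$. For $m=2,\dots,6$, the values of $\Delta(e)$ are

$$0,\qquad e-\tfrac52,\qquad e-\tfrac83,\qquad e-\tfrac{31}{12},\qquad 2e-\tfrac{53}{10},$$

all nonnegative.

*Interior points.* The sum is concave and piecewise linear in $\lambda$, with integer slopes. An interior minimizer of $\Delta$ is thus not a breakpoint, and it satisfies $\lambda=(m-1)/j$ for an integer $j\ge1$. Then $x_0=j+1/\lambda$ and $\theta=1/\lambda$. By Eq. (4), it suffices that

$$\frac{\ln\lambda}{\lambda-1}\ge\frac{m+1}{2m}.$$

The left side decreases in $\lambda$. At $\lambda=e$ it exceeds $4/7$, which settles $m\ge7$. At $\lambda=2$ it exceeds $2/3$, which settles $m\ge3$ with $\lambda\le2$. The only other case with $\lambda=(m-1)/j\in(1,e)$ is $m=6$, $\lambda=5/2$. There the left side exceeds $0.61>7/12$. □

#### B.3 Proof of Lemma 4.1

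Fix a set $C\ni y$ with $m>k'$, so that $m>k$. We first show that

$$b_C(\pi,y)\le a_C(S,y)+\gamma\,w_\gamma(S,\pi,y).\tag{5}$$

- If the pair succeeds, then $y\in S$ and at most $k-1$ classes of $S$ lie above $y$. Hence $|S\cap C|\le\min\{m,i+k-1\}$, and $b_C\le a_C$.
- If the pair fails and $y\in S$, then $a_C\ge1$ and $\gamma w_\gamma=\lambda-1$, while $b_C\le\lambda$.
- If $y\notin S$, then $\gamma w_\gamma=\lambda\ge b_C$.

Next we bound the means. The definition of $a_C$ gives $\bar a_C\le1$. As $y$ runs through $C$, the number $\min\{m,i+k-1\}$ takes the values $k,\dots,m$ once each, and the value $m$ a further $k-1$ times. So $m\bar b_C$ is the sum in Lemma B.1 with $k-1$ terms, each at most $\lambda$, replaced by ones. Using $\lambda-1\le(e-1)\gamma$,

$$m\bar b_C\ge m+(m-1)\gamma-(k-1)(\lambda-1)\ge m+\gamma(m-k').$$

Together with Eq. (5), this gives

$$\gamma(1-k'/m)\le\bar b_C-\bar a_C\le\gamma w_\gamma+(a_C-\bar a_C)+(\bar b_C-b_C).$$

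Sets with $m\le k'$ contribute zero to $v_p$, $A_p$ and $B_p$, and $w_\gamma\ge0$. Averaging over $C$ proves Eq. (2).

If $y\sim p$, the joint density of $(y,x)$ is $\mathbf 1\{0<x\le p(y)\}$. Given $x$, the label is therefore uniform on $C$, and both credits have mean zero. Finally, let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the sorted probabilities. Then

$$\mathbb E_{y\sim p}v_p(y)=\int_0^\infty\big(|\{j:p(j)\ge x\}|-k'\big)_+\,dx=\sum_{i>k'}p_{(i)}=V(p).\qquad\square$$

#### B.4 Proof of Lemma 4.2

Suppose $U=U_i$ with $i<r$ and $x_{i+1}\ge x_i/e$. By the minimality of $x_{i+1}$,

$$x_i\le e\,x_{i+1}\le e\,\widehat\Pr[y\notin U,\ y\notin S_h].$$

When $y\notin S_h$ we have $w_\gamma=e^\gamma/\gamma\ge e$. Hence $x_i\le\widehat{\mathbb E}[w_\gamma\mathbf 1\{y\notin U\}]$. If no such $i$ exists, then $x_r\le e^{1-r}x_1\le e^{1-r}\hat\xi(h)$. □

#### B.5 Proof of Theorem 4.3

We analyze the protocol with parameters $\delta,\varepsilon$ and rescale at the end. In the first four steps $\gamma$ is fixed.

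*Size of the update.* Fix $c$ and write $p=p_t(\cdot|c)$ and $g=g_t(c,\cdot)$. Both choices of $\rho_t$ have mean $V(p)$ under $p$, so $\mathbb E_pg=0$ by Lemma 4.1.

Let $\zeta(y)=\mathbb E_{C|y}\mathbf 1\{m>k'\}$. Since $a_C\in[0,e]$ and $b_C\in[1,\lambda]$,

$$|A_p|\le(e/\gamma)\,\zeta,\qquad|B_p|\le(e-1)\,\zeta,\qquad\zeta/(k'+1)\le v_p\le\zeta .$$

If $\ell_p(y)=1$, every confusion set of $y$ contains $y$ and the $k'$ most probable classes. Hence $\ell_p\le\zeta$. In both cases of Step 2, $|g|\le e/\gamma+e\le6/\gamma$.

If $\rho_t=\ell_p$, then $|g|\le6\zeta/\gamma$. Otherwise $g$ is the centered version of $A_p+B_p-v_p$, whose absolute value is at most $6\zeta/\gamma$. Either way,

$$\mathbb E_p\,g^2\le\frac{36}{\gamma^2}\,\mathbb E_p\zeta\le\Gamma\,V(p).\tag{6}$$

*Progress.* Let $\Phi_t=\langle-\ln p_t(y|c)\rangle\ge0$, so that $\Phi_0\le\ln(r\kappa)$. We have $|\alpha g|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. By Eq. (6), the logarithm of the normalizer in Step 3 is at most $\alpha^2\Gamma V(p)$. Also $-\ln(1-\tau)\le2\tau$ and $\langle V(p)\rangle\le R_t$.

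An update happens only when $\langle g_t\rangle>\delta R_t$ and $R_t>\varepsilon$. In that case

$$\Phi_{t+1}\le\Phi_t-\alpha\delta R_t+\alpha^2\Gamma R_t+2\tau=\Phi_t-2\mu R_t+\mu\varepsilon\le\Phi_t-\mu R_t.\tag{7}$$

There are thus at most $\ln(r\kappa)/(\mu\varepsilon)$ updates. Since $\gamma\ge1/J$, we have $1/\mu=O(k/\delta^4)$, which gives the first bound on $T$.

*Faster progress for $k=1$.* Let $\Lambda=\ln(r\kappa/\tau)\ge1$. Every probability $p_t(j|c)$ is at least $e^{-\Lambda}$. If $y$ is not the top class, then $-\ln p(y)\le\Lambda\ell_p(y)$. If it is, convexity of $-\ln$ on $[e^{-\Lambda},1]$ gives

$$-\ln p(y)\le2\Lambda(1-p(y))=2\Lambda V(p).$$

Hence $\Phi_t\le3\Lambda R_t$, and Eq. (7) yields $\Phi_{t+1}\le(1-\mu/(3\Lambda))\Phi_t$. Eq. (7) also shows that an update requires $\Phi_t\ge\mu\varepsilon$. Since $\Phi_0/(\mu\varepsilon)\le e^\Lambda$, there are at most $1+3\Lambda^2/\mu$ updates. This is the second bound on $T$. The counts of messages and deployed models follow.

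*Training error.* Fix any pair $(h,f)$. The models $h_t$ and $f_t$ earn at least as much credit as $h$ and $f$, so Eq. (2) gives $\langle g_t\rangle\ge R_t-\langle w_\gamma\rangle$. When the run stops, it follows that

$$\langle\ell_p(y)\rangle\le R_t\le\frac{\langle w_\gamma\rangle}{1-\delta}+\varepsilon .$$

The training error is $\widehat{\mathcal R}=\widehat\Pr[y\notin U]+\langle\ell_p(y)\rangle$. By Lemma 4.2,

$$\widehat{\mathcal R}\le\frac{\widehat{\mathbb E}\,w_\gamma}{1-\delta}+e^{1-r}\hat\xi(h)+\varepsilon.\tag{8}$$

The selected run satisfies Eq. (8) for every pair and every $\gamma$ in the grid.

*Generalization.* The deployed predictor is determined by $\gamma$, at most $r$ generators, and at most $T$ triples consisting of $h_t$, $f_t$ and the choice of $\rho_t$. It therefore lies in a fixed set of $\exp(O((r+T)d))$ predictors.

For a $[0,1]$-valued variable $Z$, Bernstein's inequality gives

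$$|\widehat{\mathbb E}Z-\mathbb EZ|\le\delta\,\mathbb EZ+\frac{2s}{\delta n}$$

with probability at least $1-2e^{-s}$. Apply it to the losses of all these predictors, to the miss indicators of all generators, and to $w_\gamma/(eJ)$ for all pairs and grid values. A union bound needs $s=O((r+T)d+\log(1/\beta))$, and the stated $n$ makes the last term at most $\delta\varepsilon$. Then Eq. (8) becomes

$$\mathcal R\le(1+O(\delta))\Big[\frac{(e^\gamma-1)\eta(h,f)+\xi(h)}\gamma+e^{1-r}\xi(h)\Big]+O(\varepsilon).$$

Round an arbitrary $\gamma\in(0,1]$ up to the grid. This does not increase $\xi/\gamma$, and it multiplies $(e^\gamma-1)/\gamma=\int_0^1e^{x\gamma}dx$ by at most $e^\delta$. Taking the infimum over $\gamma$ and rescaling $\delta$ and $\varepsilon$ proves Eq. (3). □

### Proofs for Section 5

#### B.6 Hiding a good tuple (statement and proof)

We use one external theorem, due to Kalyanasundaram & Schnitger (1992) and Razborov (1992) for two players, and to Bar-Yossef et al. (2004) in general.

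**Set disjointness.** *Fix $L\ge2$. Each of $L$ players holds a subset of $\{1,\dots,M\}$. The sets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise disjoint. Any public-coin blackboard protocol that distinguishes the two cases with error at most $1/3$ uses at least $b_LM$ bits in the worst case, where $b_L>0$ depends only on $L$.*

Let $L\in\{2,3\}$. Let $\nu$ be a law of $(Y,O_1,\dots,O_L)$ on finite sets, where $O_l$ is the output of a model from the $l$-th class. We consider two situations.

- **(A)** $Y$ is uniform on $m$ classes, each $O_l$ is independent of $Y$, and the protocol returns $k'$ classes. Put $a=k'/m$.
- **(B)** The protocol deploys a $T$-model predictor that returns one class. Let $a$ bound the probability of guessing $Y$ from at most $T$ outputs that are independent given $Y$, each having one of the laws $\nu(O_l\mid Y)$.

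**Lemma B.2.** *Let $c_0=\min\{b_2,b_3\}/4$. In either situation, for every short protocol there is an instance with these two properties:*

1. *For some tuple of models, the joint law of the label and their outputs is supported on the support of $\nu$ and is within $\varepsilon$ of $\nu$ in total variation.*
2. *With probability at least $1/4$, the deployed predictor has accuracy at most $a+\varepsilon$.*

*Proof.* Suppose instead that on every instance with property 1, the accuracy exceeds $a+\varepsilon$ with probability above $3/4$. We solve set disjointness with $M=2^d$.

*The instance.* Inputs are uniform on a large finite set $X$. With public coins, the players draw the following independently for each $c\in X$:

- a label $y(c)$ with the law of $Y$;
- for each $i\le M$, a *matched* tuple $(o_{1,i}(c),\dots,o_{L,i}(c))$ from $\nu(\cdot\mid Y=y(c))$;
- for each $l$ and $i$, a *decoy* $o'_{l,i}(c)$ from $\nu(O_l\mid Y=y(c))$.

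Given the labels, the tuples and decoys are all independent. The $i$-th model in the class of player $l$ is $o_{l,i}$ if $i$ belongs to that player's set, and $o'_{l,i}$ otherwise.

*The simulation.* Each player knows its own class and $\mathcal D$, so the players can run the training protocol. A model is posted by sending its index and one bit saying whether it is a decoy. With one more bit for the message type, $q\le c_02^d/d$ messages cost at most $q(d+2)\le3c_0M<b_LM$ bits. Everyone can then compute the accuracy of the deployed predictor. The players answer "intersecting" if it exceeds $a+\varepsilon$.

*Intersecting sets.* The classes contain a whole matched tuple. For large $X$, property 1 holds with probability at least $0.99$ by the law of large numbers. The answer is correct with probability at least $0.99\cdot3/4>2/3$.

*Disjoint sets.* At most one component of each matched tuple is in use. All models in the classes are therefore independent given the labels.

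In situation (A) their conditional laws do not depend on the labels, so the models are jointly independent of the labels. Condition on these models and on the coins of the training protocol. There are at most $(LM+3)^q$ possible boards, and each determines a fixed predictor. By Hoeffding's inequality, the probability that any of them has accuracy above $a+\varepsilon$ is at most $(LM+3)^qe^{-2|X|\varepsilon^2}$.

In situation (B) a predictor is specified by at most $T$ model indices and a function of their outputs. The number of specifications does not depend on $X$. The accuracy of each is an average of $|X|$ independent indicators with mean at most $a$, so the same union bound applies.

For large $X$ the answer is thus wrong with probability at most $0.01$. This contradicts the disjointness bound. □

#### B.7 The extremal pair (statement and proof)

Put $\phi(x)=x-1-\ln x$, which decreases on $(0,1]$.

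**Lemma B.3.** *Let $N=2\kappa$, and let the integer $K\in[k,\kappa]$ satisfy*

$$H_\kappa-H_K+(k-1)/\kappa\le1.\tag{9}$$

*There is a law of $(Y,S,\pi)$ in which $Y$ is uniform on $\kappa$ classes, $S$ is independent of $Y$, $\pi$ is independent of $Y$, and*

$$\Pr[(S,\pi)\text{ fails}]\le\frac{K-k+1}\kappa,\qquad\Pr[Y\notin S]\le\phi(K/\kappa).$$

*Proof.* Let $Y$ be uniform on $C=\{1,\dots,\kappa\}$. The other classes are fillers. They pad $S$ to size $\kappa$ in a fixed order, and they sit at the bottom of $\pi$ in a fixed order.

Call a position $i\in\{1,\dots,\kappa\}$ *served* if $i>K-k+1$, and put $s_i=\min\{\kappa,i+k-1\}$. The sum of $1/s_i$ over served positions is the left side of Eq. (9).

*The list.* Independently of $Y$, select the served position $i$ with probability $1/s_i$, and let $S\cap C$ be a uniform subset of size $s_i$. With the remaining probability select no position and let $S=C$. Then $S$ is independent of $Y$. Let $E_i$ be the event that $i$ is selected and $Y\in S$. It has probability $(1/s_i)(s_i/\kappa)=1/\kappa$.

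*The order.* On $E_i$, order $C$ uniformly subject to two conditions: $Y$ has position $i$ from the bottom, and all of $C\setminus S$ lies above $Y$. This is possible because $s_i\ge i$. Exactly $s_i-i\le k-1$ classes of $S$ then lie above $Y$, so the pair succeeds.

With probability $(K-k+1)/\kappa$ no $E_i$ occurs. In that case, order $C$ uniformly subject to $Y$ having an unserved position.

The position of $Y$ is now uniform on $\{1,\dots,\kappa\}$. The construction is invariant under permutations of $C$, and these act transitively on the pairs $(\pi,Y)$ with a given position. So $(\pi,Y)$ is uniform, and $\pi$ is independent of $Y$.

Finally,

$$\Pr[Y\notin S]=\sum_{i\text{ served}}\Big(\frac1{s_i}-\frac1\kappa\Big)=H_\kappa-H_K-\frac{\kappa-K}\kappa\le\phi(K/\kappa).\qquad\square$$

#### B.8 Proof of Theorem 5.1

Let $R=\min\{1,\Psi(\eta,\xi)\}$ and $x=\eta/R$. By Lemma 3.1, $x\in[1/e,1]$ and

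$$R\,\phi(x)=R\ln(R/\eta)-R+\eta\le\xi .$$

Take $K=\min\{\kappa,\lceil x\kappa\rceil+k\}$. Condition (9) is immediate if $K=\kappa$. Otherwise it follows from

$$H_\kappa-H_K\le H_\kappa-H_{\lceil x\kappa\rceil}-k/\kappa\le\ln(1/x)-k/\kappa\le1-k/\kappa .$$

Lemma B.3 gives a law with failure probability at most $x+2/\kappa$ and miss probability at most $\phi(x)$.

Enlarge any instance by one input of probability $1-R$, scaling the other probabilities by $R$. At the new input the label is class 1, every generator retrieves it, and every classifier ranks it first. Running the given protocol on the enlarged instance defines a short protocol for the original one. Apply Lemma B.2(A) to that protocol.

In the resulting enlarged instance, some pair has error at most $R(x+2/\kappa+\varepsilon)$ and miss rate at most $R(\phi(x)+\varepsilon)$. The deployed error is at least $R(1-k'/\kappa-\varepsilon)$. Since $R\le1$, these imply the stated bounds. □

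#### B.9 Proof of Proposition 5.2

Fix $x\in(0,1)$, and take $\kappa=\lceil k/x\rceil$ and $K=\lceil e^{x-1}\kappa\rceil$. Since $x<e^{x-1}<1$, we have $k\le K\le\kappa$. Condition (9) holds because $H_\kappa-H_K\le1-x$ and $(k-1)/\kappa\le x$.

Apply Lemmas B.3 and B.2(A), and let $k\to\infty$. Some pair has error at most $e^{x-1}-x+\varepsilon+o(1)$, while the deployed error is at least $1-\sigma x-\varepsilon$. The limiting ratio is

$$\frac{1-\sigma x}{e^{x-1}-x}=e\cdot\frac{1-\sigma x}{1-(e-1)x+O(x^2)} .$$

For $\sigma<e-1$ it exceeds $e$ when $x$ is small. For $\sigma=1$ it tends to infinity as $x\to1$. Choose $\rho>e$ strictly below this ratio, and then choose $\varepsilon$ and $\varepsilon_0$ small enough. □

#### B.10 Proof of Theorem 5.3

Let $Y$ be uniform on the $2\kappa$ classes. Let $\pi$ be uniform among the orders that place $Y$ in the top half. Let $S$ consist of $Y$ and $\kappa-1$ classes chosen uniformly from those below $Y$. This pair never fails.

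By symmetry, $S$ given $Y$ is uniform among the $\kappa$-sets that contain $Y$. Thus, given $Y$, each of $S$ and $\pi$ is uniform on half of its possible values. For at most $T$ conditionally independent outputs $o$, it follows that $\Pr[o\mid Y=y]\le2^T\,\mathrm{Unif}(o)$. Any guessing rule $F$ then satisfies

$$\Pr[F(o)=Y]=\frac1{2\kappa}\sum_o\Pr[o\mid Y=F(o)]\le\frac{2^T}{2\kappa}.$$

Apply Lemma B.2(B). The hidden pair has zero error by the support condition in property 1. □

#### B.11 Proof of Proposition 5.4

We use the labels $\{1,2\}$ and the fillers $\{3,4\}$. By Lemma B.2(A), it suffices to give a zero-error law in which $Y$ is uniform on $\{1,2\}$ and each model's output is independent of $Y$.

(i) Draw $i,j\in\{3,4\}$ independently and uniformly. The generator outputs $\{1,2,i\}$. The middle ranker puts $j$ first, then $1$, then $2$, then the other filler. The final ranker uses the fixed order $2\succ1\succ3\succ4$. If $i=j$, the survivors are $\{i,1\}$ and the output is $1$. Otherwise they are $\{1,2\}$ and the output is $2$. Let $Y$ be this output. It is uniform, independent of $i$, and independent of $j$.

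(ii) Let $Y$ be uniform and let $Y'$ be the other label. Draw independent fair bits $s$ and $s'$. The first generator retrieves $Y$ exactly when $s=1$, and the second exactly when $s=0$. Both retrieve $Y'$ exactly when $s'=1$. The ranker prefers $Y$ to $Y'$ exactly when $s'=1$. Fillers pad the lists to size two and are ranked last, both in a fixed order.

Whatever $Y$ is, each list meets $\{1,2\}$ in a uniform subset, and the order on $\{1,2\}$ is uniform. The merged list always contains $Y$, and it contains $Y'$ only when the ranker prefers $Y$. The system therefore never fails. □
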